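# The Price of Bid-Independent Quality Scores in Truthful Contextual Bandit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sponsored search auctions rank ads by bid times a quality score. When the scores are learned from clicks, the bids decide what the center observes, so they can leak into the scores. We ask how much regret it costs to prevent this in the linear contextual bandit model, with $n$ agents and $d$-dimensional contexts.

For click-through rates bounded away from zero, we determine the minimax regret for every fixed $n$ and $d$, up to logarithmic factors. It is $T^{1/2}$, $T^{3/5}$, $T^{8/13}$ or $T^{2/3}$, depending on $n$ and $d$. Each rate is attained by an ex-post incentive compatible and ex-post individually rational mechanism. The lower bounds place no restriction on payments. With four agents and three features, regret $\Omega(T^{2/3})$ already follows from requiring that a rival's higher bid never raises an agent's probability of winning a round.

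## 1 Introduction

In a sponsored search auction, a platform (the *center*) shows the ad of one advertiser (an *agent*) to each arriving user. If the click-through rates (CTRs) are known, the center maximizes welfare by ranking the agents by bid times CTR. The CTR then acts as a *quality score* that no bid can affect. In particular, a losing agent cannot move an impression from one rival to another.

When the CTRs are unknown and depend on the user, the center faces a contextual multi-armed bandit (ConMAB) problem. The mechanism of Gatti, Lazaric and Trovò [8] learns only in rounds that ignore the bids, and has regret of order $T^{2/3}$. Abhishek, Jain and Gujar [2] seek regret $\tilde O(\sqrt T)$ by giving up this separation. Their monotonicity proof for *ELinUCB-S* rests on two observations. An active agent's confidence bounds, divided by its bid, do not depend on the bids (their Claim 1), and a higher bid can only remove rivals from the active set (their Claim 3). That rule can have linear regret. For their low-regret rule *SupLinUCB-S*, the proof is omitted as being similar.

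This raises a question: **how fast can a contextual rule learn if its ranking must use bid-independent quality scores?** Such a rule need not be exploration-separated, because it may stop observing an agent whose score no longer matters. The difficulty comes from generalizing across contexts. The clicks that would settle today's contest between two agents may belong to earlier users, whom a third agent could have bought.

### Contributions

We show that the minimax regret of such rules is as follows, for CTRs bounded away from zero (Theorem 7). Unrestricted learning has regret $\tilde\Theta(\sqrt T)$ in every row [1, 7].

| Agents and dimension | Minimax regret |
|---|---|
| $n=2$ or $d=1$ | $\tilde\Theta(T^{1/2})$ |
| $n\ge3$, $d=2$ | $\tilde\Theta(T^{3/5})$ |
| $n=3$, $d\ge3$ | $\tilde\Theta(T^{8/13})$ |
| $n\ge4$, $d\ge3$ | $\tilde\Theta(T^{2/3})$ |

The last three rows are the main results, and the first completes the classification.

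- We design a deterministic allocation rule, *ScoreLin*, that attains these rates (Theorems 2 and 3). Resampling turns it into a truthful mechanism, *M-ScoreLin* (Theorem 4).
- We prove the $T^{3/5}$ and $T^{2/3}$ lower bounds for every randomized rule in which a rival's higher bid never raises an agent's probability of winning a round. With one more agent they hold for i.i.d. contexts (Theorem 5). So at the size simulated in [2], $n=7$ and $d=4$, no such rule improves on the worst-case exponent of [8].
- We prove the $T^{8/13}$ lower bound, which comes from a further obstruction: the three pairwise comparisons must arise from a single vector of scores (Theorem 6).

## 2 Preliminaries

### 2.1 Model and Notation

There are $n\ge2$ agents and $T$ rounds, and $T$ is known. Agent $i$ has a private value $v_i\in(0,1]$ per click and submits one bid $b_i\in(0,1]$.

An *instance* consists of unknown vectors $\theta_i\in[-1,1]^d$ and nonzero contexts $x_1,\dots,x_T\in[0,1]^d$, fixed in advance and revealed one at a time. The CTRs satisfy
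$$\mu_i(x_t)=\theta_i^\top x_t\in[\mu_0,1],$$
where $\mu_0\in(0,1/4]$ is a known constant. The floor $\mu_0$ is an addition to the model of [2].

A *click realization* is a binary table $\rho=(r_{i,t})$, with one row $\rho_i$ for each agent. In an instance its entries are independent, with means $\mu_i(x_t)$. In each round an allocation rule selects one agent $I_t(b)$ and observes only that agent's click. It may use a random seed. Its regret is
$$\mathbb R_T=\mathbb E\sum_{t=1}^T\Big[\max_i b_i\mu_i(x_t)-b_{I_t}\mu_{I_t}(x_t)\Big].$$
Worst cases are taken over instances and bids. Throughout, $T$ is sufficiently large. Asymptotic notation hides factors polynomial in $n,d,1/\mu_0$, and a tilde also hides powers of $\ln T$.

We write $u_i=\ln b_i$ and $\ell_{i,t}=\ln\mu_i(x_t)$. Since $1-e^{-g}\le g$, the regret of round $t$ is at most
$$g_t=\max_i(u_i+\ell_{i,t})-(u_{I_t}+\ell_{I_t,t}).$$
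If $g_t>0$, agent $i$ attains the maximum and $I_t=j$, we call the round an *$(i,j)$-mistake*. Projection onto an interval $J$ is denoted by $\operatorname{clip}_J$.

### 2.2 Game Theoretic Properties

The following three axioms are those of Babaioff, Sharma and Slivkins [5].

**Definition 1 (Score rule).** An allocation rule is a *score rule* if, for every seed, context sequence, click realization and round, the map $b\mapsto I_t(b)$ is:

- *scale-free*: multiplying all bids by the same number does not change the winner;
- *pointwise monotone*: the winner still wins after raising its bid;
- *independent of irrelevant alternatives (IIA)*: changing one agent's bid cannot move the round between two other agents.

We extend a score rule to all positive bids by scaling. The last two axioms say that raising $b_i$ either keeps the winner or makes $i$ the winner. Hence:

$$\text{after rivals of } j \text{ raise their bids, } j \text{ wins only rounds that it won before.}\tag{1}$$

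The next lemma explains the name. It is a scale-free counterpart of the description of non-bossy auctions by Mishra and Quadir [11], and the proof is a cycle argument in the style of Rochet [12].

**Lemma 1.** *Fix a score rule, a seed, the contexts, a click realization and a round $t$. There is a nonzero $q_t\in[0,\infty)^n$ such that $I_t(b)\in\arg\max_i b_iq_{i,t}$ for all $b$. Conversely, maximizing $b_iq_{i,t}$, with ties broken by index, satisfies the three axioms.*

*Proof.* The converse is immediate. For the first part, work with log-bids and let $P$ be the set of agents that win at some profile. For distinct $i,j\in P$, let $c_{ij}$ be the supremum of $u_j-u_i$ over the profiles won by $i$.

Suppose that a cycle $i_1,\dots,i_k$ has positive total weight. Then there are profiles $u^l$ won by $i_l$ with $\sum_l(u^l_{i_{l+1}}-u^l_{i_l})>0$, where indices are cyclic. By adding a constant to each profile, we can arrange that $u^{l-1}_{i_l}>u^l_{i_l}$ for every $l$. Let $j$ win at the coordinatewise maximum $\bar u$ of these profiles, and choose $l$ with $u^l_j=\bar u_j$. By (1), $j=i_l$. This contradicts $u^{l-1}_{i_l}>u^l_{i_l}$.

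So the weights are finite and no cycle is positive. Let $\phi_i$ be the largest weight of a path starting at $i$. Then $\phi_i-\phi_j\ge c_{ij}$. Take $q_{i,t}=e^{\phi_i}$ on $P$ and zero elsewhere. ∎

The scores may depend on clicks that are not observed at the actual bids. The center only has to identify the winner.

**Definition 2 (Rival-monotonicity).** A rule is *rival-monotone* if, for every instance, round $t$ and $i\ne j$, the probability $\mathbb P[I_t(b)=j]$ is non-increasing in $b_i$. The probability is over both the seed and the clicks.

By (1), every pointwise monotone IIA rule is rival-monotone, whether or not it is scale-free.

A rule is *ex-post monotone* if, for all contexts, click realizations and rival bids, an agent's number of clicks is non-decreasing in its bid. Pointwise monotonicity implies this. A mechanism is *ex-post incentive compatible* (EPIC) if, for all contexts, click realizations and rival bids, truthful bidding maximizes an agent's utility in expectation over the seed. It is *ex-post individually rational* (EPIR) if a truthful agent's utility is never negative.

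**Theorem 1** (Babaioff, Kleinberg and Slivkins [4, Theorem 4.5]). *Let $\mathcal A$ be ex-post monotone and let $\kappa\in(0,1)$. There are a payment rule and independent multipliers $\chi_i\in(0,1]$, drawn independently of the bids with $\mathbb P[\chi_i=1]=1-\kappa$, such that running $\mathcal A$ once on the bids $(\chi_ib_i)_i$ gives an EPIC and EPIR mechanism.*

Besides [2], the closest work is [5]. Its $T^{2/3}$ lower bound comes from the need to compute payments, an obstacle that Theorem 1 removes. It also asks, without contexts, whether pointwise monotonicity and IIA allow low regret [5, footnote 5]. Ex-post monotonicity alone allows $\tilde O(\sqrt T)$ regret without contexts, for stochastic clicks [4] and even for adversarial clicks [10]. Contextual mechanisms based on separated exploration have regret of order $T^{2/3}$ [6, 8, 14]. Our lower bounds do not apply to ex-post monotonicity alone, and we use no theorem of [2].

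### 2.3 Selective Linear Learners

We use the regression step of *LinUCB* in the "knows what it knows" form of Strehl and Littman [13]. Put
$$\alpha=\sqrt d+\sqrt{d\ln\big(nT^3(1+dT)\big)},\qquad \Lambda=2d\alpha^2\mu_0^{-2}\ln(1+T).$$

A *learner* for agent $i$ with accuracy $\eta\le1/\mu_0$ starts from $A=I_d$ and $c=0$. It is *unsure* at $x$ if $\alpha\sqrt{x^\top A^{-1}x}>\mu_0\eta$. Otherwise it *predicts* $\ln\operatorname{clip}_{[\mu_0,1]}(x^\top A^{-1}c)$. *Training* it in round $t$ adds $x_tx_t^\top$ to $A$ and $r_{i,t}x_t$ to $c$. We train only unsure learners.

**Lemma 2.** *A learner is trained at most $\Lambda/\eta^2$ times. Suppose that each agent has at most $T^2$ learners, and that training decisions depend only on the contexts and on clicks of earlier rounds. Then, with probability at least $1-1/T$, every prediction is within its learner's accuracy of $\ell_{i,t}$.*

*Proof.* Each training multiplies $\det A$ by at least $1+(\mu_0\eta/\alpha)^2$, and $\det A\le(1+T)^d$. The first claim follows from $\ln(1+y)\ge y/2$ on $[0,1]$.

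By [1, Theorem 2], with probability at least $1-\kappa$ a given learner satisfies
$$\|A^{-1}c-\theta_i\|_A\le\sqrt d+\sqrt{d\ln((1+dT)/\kappa)}$$
at all times. Take $\kappa=1/(nT^3)$ and a union bound. A learner that is not unsure then estimates the CTR within $\mu_0\eta$. Finally, $\ln$ is $1/\mu_0$-Lipschitz on $[\mu_0,1]$. ∎

We call the event in Lemma 2 the *good event*.

## 3 *M-ScoreLin*: A Truthful ConMAB Mechanism with Bid-Independent Scores

### 3.1 *ScoreLin*

We describe a *reference run*, which has access to the whole click realization, ignores the bids, and outputs log-scores $\phi_i$ in each round. The slot goes to the agent maximizing $u_i+\phi_i$, with ties going to the smallest index. Section 3.3 shows that the center can find this agent from the clicks it actually observes.

There are two subroutines.

**Algorithm 1: *Pilot*$(\delta)$.** Keep one learner of accuracy $\delta$ for each agent. In round $t$:

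1. If some learner is unsure, train the first such learner. Give its agent log-score $0$ and all other agents $-\infty$.
2. Otherwise *pass* the round on, together with the predictions $p_{i,t}$.

The second subroutine serves a subsequence of the rounds, called a *cell*. Its parameters are a radius $\eta_0$, a drift $\omega\ge0$, accuracies $\eta_1,\dots,\eta_S$, and a matrix $M$ with $M_{ii}=0$ and $M_{ik}\le M_{ij}+M_{jk}$. Each round of the cell comes with *offsets* $a_{i,t}$ satisfying $a_{i,t}-a_{j,t}\le M_{ij}$.

**Algorithm 2: *Cell*.** Start at stage $s=1$, with intervals $J_i=[J_i^-,J_i^+]=[-\eta_0,\eta_0]$. Stage $s$ uses a fresh learner of accuracy $\eta_s$ for each agent. In round $t$:

1. If some learner of stage $s$ is unsure, train the first one, say that of agent $i$. Output $\phi_i=J_i^+$ and $\phi_j=J_j^--M_{ij}$ for $j\ne i$, and end the round.
2. Otherwise let $\hat e_i$ be the prediction for agent $i$ minus $a_{i,t}$.
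3. If $s=S$, output $\phi_i=a_{i,t}+\operatorname{clip}_{J_i}(\hat e_i)$ for every $i$.
4. If $s<S$, replace each $J_i$ by $\operatorname{clip}_{J_i}([\hat e_i-\eta_s-\omega,\ \hat e_i+\eta_s+\omega])$, increase $s$, and return to step 1.

The nested intervals come from *NewCB* [4] and *ELinUCB-S* [2], and the stages from [3, 7]. The matrix $M$ makes an agent's training rounds at least as favorable to it as every later round of the cell.

Put $L=\ln(1/\mu_0)$. *ScoreLin* uses the first of the following cases that applies.

**(a) $n=2$.** The rule walks through nodes, which are closed intervals, starting each round at $[-L,L]$. The children of a node are its left half, middle half and right half. Equal intervals are the same node. A node $J=[l,r]$ of length $h$ has one learner of accuracy $h/16$ for each agent. Set $\phi_1=0$. At $J$, take the first applicable step:

1. At depth $S=\lceil\frac12\log_2T\rceil$, output $\phi_2=l$.
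2. If agent 1's learner is unsure, train it and output $\phi_2=l$.
3. If agent 2's learner is unsure, train it and output $\phi_2=r$.
4. Let $\hat z$ be agent 2's prediction minus agent 1's, clipped to $J$. Move to the first child containing $J\cap[\hat z-h/8,\hat z+h/8]$.

Such a child exists because the last interval has length at most $h/4$.

**(b) $d=1$.** Use one cell, with $a_{i,t}=\ln x_t$, $M=0$, $\omega=0$, $\eta_s=2^{-s}L$ and $S=\lceil\frac12\log_2T\rceil$.

**(c) $d=2$.** Run *Pilot* with $\delta=1/\lceil T^{1/5}\rceil$. Write $x_t=\|x_t\|_1(1-y_t,y_t)$ and $f_i(y)=\theta_i^\top(1-y,y)$. Partition $[0,1]$ into *sectors* of length $\delta$. The passed rounds with $y_t$ in a given sector form a cell. The first of them is the sector's *anchor*, and it supplies the estimate $e^{p_{i,t}}/\|x_t\|_1$ of $f_i(y_t)$.

Let $Q$ be the $k$-th sector to receive an anchor. If $k\le2$, let $\hat f_i$ be the constant given by the estimate at this anchor. If $k\ge3$, let $\hat f_i$ be the affine function through the estimates at the leftmost and rightmost of the first $k$ anchors. Put $\psi_i=\ln\max(\hat f_i,\mu_0/8)$ and $C=1000/\mu_0^2$. The cell of $Q$ uses
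$$a_{i,t}=\ln\|x_t\|_1+\psi_i(y_t),\qquad M_{ij}=\sup_Q(\psi_i-\psi_j),$$
$$\omega=C\delta/k,\qquad \eta_s=2^{-s}C\delta,\qquad S=\lceil\log_2(1/\delta)\rceil.$$

**(d) $n=3$.** Put $\delta=T^{-4/13}$, $w=\sqrt\delta$ and $R_0=T^{8/13}$. Run *Pilot*$(\delta)$ and set $a_{i,t}=p_{i,t}$.

For each pair $i<j$, group the passed rounds into *strips* by the value of $\lfloor(a_{i,t}-a_{j,t})/\delta\rfloor$. Let $m_{ij}(t)$ count the rounds so far, including $t$, in the $ij$-strip of round $t$. Choose the first pair $ij$ with the largest count, let $k$ be the third agent, and put $h=\lfloor\log_2m_{ij}(t)\rfloor$.

If $R_02^{-h}\ge\delta$, output the offsets as log-scores. Otherwise send the round to the cell indexed by
$$\big(\text{the pair } ij,\ \text{its strip},\ h,\ \lfloor(a_{i,t}-a_{k,t})/w\rfloor\big).$$
This cell uses $S=1$, $\eta_0=\delta$, $\omega=2\delta$ and $\eta_1=R_02^{-h}$. Its entry $M_{i'j'}$ is the supremum of $a_{i'}-a_{j'}$ over all $a\in\mathbb R^3$ having the two given floor values.

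**(e) All other cases.** Run *Pilot*$(T^{-1/3})$ and output $\phi_i=p_{i,t}$ in passed rounds.

In (b), (c) and (d), the conditions on $M$ and the offsets hold for every click realization.

### 3.2 Regret Analysis of *ScoreLin*

Each round uses $O(\ln T)$ learners, so Lemma 2 applies to the reference run. Failure of the good event contributes at most $1$ to the regret. We assume the good event throughout this subsection. For a cell, put $D_{ij}=M_{ij}+M_{ji}$ and $e_{i,t}=\ell_{i,t}-a_{i,t}$.

**Lemma 3.** *Suppose that $|e_{i,t}|\le\eta_0$ and $|e_{i,t}-e_{i,t'}|\le\omega$ for all agents and all rounds $t,t'$ of a cell. Then non-training rounds have $g_t\le2\eta_S$. An $(i,j)$-mistake in a training round of stage $s$ satisfies*
$$g_t\le D_{ij}+4(\eta_{s-1}+\omega),\qquad |u_i-u_j+a_{i,t}-a_{j,t}|\le D_{ij}+2\eta_0.\tag{2}$$

*Proof.* Every output of *Cell*, for every click realization, satisfies
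$$\phi_i-\phi_j\le J_i^+-J_j^-+M_{ij}\qquad(i\ne j).\tag{3}$$
In step 3 this follows from the condition on the offsets. If agent $l$ is trained, then $\phi_k\in J_k-M_{lk}$ for all $k$, and (3) follows from $M_{lj}-M_{li}\le M_{ij}$.

By induction on the stages, $J_i$ contains $e_{i,t}$ for every round $t$ of the cell, and has length at most $2(\eta_{s-1}+\omega)$ in stage $s$. So in step 3 we have $|\phi_i-\ell_{i,t}|\le\eta_S$, which gives $g_t\le2\eta_S$.

In an $(i,j)$-mistake,
$$u_i-u_j\le\phi_j-\phi_i\le J_j^+-J_i^-+M_{ji}.$$
Adding $\ell_{i,t}-\ell_{j,t}\le M_{ij}+J_i^+-J_j^-$ gives the first bound in (2). Adding $a_{i,t}-a_{j,t}\le M_{ij}$ instead gives the upper half of the second bound. The lower half follows from $g_t>0$ and $|e_{i,t}|,|e_{j,t}|\le\eta_0$. ∎

**Lemma 4.** *The regret is $\tilde O(\sqrt T)$ in cases (a) and (b), and $\tilde O(T^{2/3})$ in case (e).*

*Proof.* In (a), every node visited in round $t$ contains $\ell_{2,t}-\ell_{1,t}$. Call $[l,r]$ *live* if $l\le u_1-u_2<r$. If the last node of the walk is not live, the winner is optimal. If it is live, $g_t$ is at most its length.

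Nodes at depth $s$ have length $h_s=2^{1-s}L$ and left endpoints in $-L+(h_s/2)\mathbb Z$. So at most two of them are live, and the regret is at most
$$\sum_{s<S}4\Lambda(16/h_s)^2h_s+Th_S=\tilde O(\sqrt T).$$

In (b), $e_{i,t}=\ln\theta_i\in[-L,0]$. Lemmas 2 and 3 bound the regret by $\sum_s8n\Lambda/\eta_s+2\eta_ST=\tilde O(\sqrt T)$.

In (e), the regret is at most $n\Lambda/\delta^2+2\delta T$ with $\delta=T^{-1/3}$. ∎

**Lemma 5.** *In case (c), the regret is $\tilde O(T^{3/5})$.*

*Proof.* We have $f_i\le1$, $|f_i'|\le2$ and $f_i(y_t)\ge\mu_0/2$. Hence $f_i\ge\mu_0/4$ on the convex hull $\mathcal Y$ of the sectors that receive an anchor.

*The hypothesis of Lemma 3.* Each anchor estimate has error at most $2\delta$. For $k\ge3$, the extreme anchors are at least $(k-2)\delta\ge k\delta/3$ apart, and the $k$-th anchor lies between them. Therefore, on the $k$-th sector $Q$,
$$|\hat f_i'-f_i'|\le12/k,\qquad|\hat f_i-f_i|\le14\delta.$$
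Both bounds also hold for $k\le2$. In particular $\hat f_i\ge\mu_0/8$ on $Q$, and $|\ln f_i-\psi_i|\le C\delta$ there. Since $k\le1/\delta$,
$$|(\ln f_i-\psi_i)'|\le\frac{|f_i'-\hat f_i'|}{\hat f_i}+\frac{|f_i'|\,|\hat f_i-f_i|}{f_i\hat f_i}\le\frac Ck.$$
So $\ln f_i-\psi_i$ varies by at most $\omega$ on $Q$, and Lemma 3 applies.

*Two kinds of mistakes.* Let $F_{ij}=\ln(f_i/f_j)$, and let $V_{ij}$ be its oscillation on $Q$. Then $D_{ij}\le V_{ij}+2\omega$. By (2), an $(i,j)$-mistake in a training round satisfies
$$g_t\le8\eta_{s-1}+12\omega\qquad\text{or}\qquad0<g_t<2V_{ij}.$$
As $\eta_S=\Theta(\delta^2)$, mistakes of the first kind cost at most
$$\sum_{k\le1/\delta}\ \sum_{s\le S}\frac{n\Lambda}{\eta_s^2}\Big(16\eta_s+\frac{12C\delta}k\Big)=\tilde O(\delta^{-3}).$$

For the second kind, observe that $F_{ij}'=W/(f_if_j)$, where $W=f_i'f_j-f_if_j'$ is a constant with $|W|\le4$. Thus $|W|\le|F_{ij}'|\le16|W|/\mu_0^2$ on $\mathcal Y$. Such a mistake requires $W\ne0$ and
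$$0<u_i-u_j+F_{ij}(y_t)<32|W|\delta/\mu_0^2.$$
This confines $y_t$ to a single interval of length at most $32\delta/\mu_0^2$. So mistakes of the second kind occur in only $O(1)$ sectors. Each costs $O(\delta)$, and a sector has $\tilde O(\delta^{-4})$ training rounds. Their total cost is $\tilde O(\delta^{-3})$.

*Pilot* costs $\tilde O(\delta^{-2})$, and the non-training rounds cost $O(T\delta^2)$. Every term is $\tilde O(T^{3/5})$. ∎

**Lemma 6.** *In case (d), the regret is $\tilde O(T^{8/13})$.*

*Proof.* *Pilot* costs at most $3\Lambda/\delta^2=3\Lambda R_0$. Since $|e_{i,t}|\le\delta$, Lemma 3 applies to every cell.

*Non-training rounds.* Here the log-scores and the true log-CTRs are both within $\delta$ of the offsets. A mistake between any two agents $i<j$ therefore requires $|u_i-u_j+a_{i,t}-a_{j,t}|\le2\delta$, which leaves at most five $ij$-strips. Since $h$ was defined by the largest count, the mistake costs at most
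$$2R_02^{-h}\le4R_0/m_{ij}(t).$$
Summing the harmonic series in each of these strips gives $O(R_0\ln T)$.

*Training rounds.* Fix an $ij$-strip $\nu$, and let $T_\nu$ be its final count. Consider the cells indexed by this strip, and fix their last index. Over all $h$, these cells have at most
$$\sum_{h:\,2^h\le T_\nu}3\Lambda4^h/R_0^2\le4\Lambda T_\nu^2/R_0^2$$
training rounds. They have $D_{ij}=\delta$ and $D_{ik},D_{jk}\le2w$.

The offsets lie in $[-L,0]$, so the last index takes $O(1/w)$ values. By (2), a mistake between $i$ and $j$ costs $O(\delta)$. Also by (2), a mistake involving $k$ costs $O(w)$, and is possible for only $O(1)$ values of the last index. The strip therefore contributes $\tilde O\big((\delta/w+w)T_\nu^2/R_0^2\big)$.

Since $\sum_\nu T_\nu^2\le3T^2$, the total is $\tilde O(\sqrt\delta\,T^2/R_0^2)=\tilde O(T^{8/13})$. ∎

Lemmas 4–6 give the following.

**Theorem 2.** *ScoreLin has regret $\tilde O(T^{1/2})$ if $n=2$ or $d=1$, $\tilde O(T^{3/5})$ if $d=2$, $\tilde O(T^{8/13})$ if $n=3$, and $\tilde O(T^{2/3})$ in general.*

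Case (e) does not need the floor $\mu_0$. Without it, declare a learner unsure when $\alpha\sqrt{x^\top A^{-1}x}>\delta$, and use the score $\max(\delta,x^\top A^{-1}c)$, which is within $\delta$ of the CTR.

### 3.3 Monotonicity of *ScoreLin*

Now fix an arbitrary click realization and a bid profile. The reference run may train an agent that loses the round. We must show that the missing click is never needed.

**Claim 1.** *In case (a), the winner can be computed from the observed clicks.*

*Proof.* Agent 1 wins exactly when $u_1-u_2\ge\phi_2$. So an agent trained at a live node wins, and its click is observed. Every node on a walk that reaches a live node contains that node, and is therefore live too. By induction on the rounds, the center can maintain all learners at live nodes.

If the walk reaches a node $J$ that is not live, the final $\phi_2$ lies in $J$, and all values in $J$ give the same winner. The center can stop there. ∎

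**Claim 2.** *In cases (b)–(e), the winner can be computed from the observed clicks.*

*Proof.* An agent trained by *Pilot* wins at all bids. Hence the center knows the predictions of *Pilot*, the assignment of rounds to cells, and all parameters and offsets. Within a cell, the training schedule and the stage changes depend only on the contexts of its rounds, so the center knows them as well. Given this information, an agent's score depends only on its own earlier training clicks in the cell.

Suppose that $i$ is trained and loses to $j$. In this round (3) holds with equality. The intervals are nested, so $\phi_i-\phi_j$ is no larger in any later round of the cell. As tie-breaking is fixed, $j$ ranks above $i$ in all those rounds, and the center may drop $i$ from the cell.

Every agent that has not been dropped has won all of its training rounds, so its score is known. The winner is the highest-ranked of these agents. ∎

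**Theorem 3.** *ScoreLin is a deterministic score rule. In particular, it is ex-post monotone.*

*Proof.* By Claims 1 and 2 it is a valid allocation rule. The reference run ignores the bids, so the converse in Lemma 1 applies. ∎

### 3.4 *M-ScoreLin*: Game Theoretic Analysis

Let *M-ScoreLin* be the result of applying Theorem 1 to *ScoreLin* with $\kappa=1/T$.

**Theorem 4.** *M-ScoreLin is EPIC and EPIR, its allocation rule is a score rule, and it satisfies the bounds of Theorem 2.*

*Proof.* The incentive properties follow from Theorems 1 and 3. For each seed, the mechanism ranks by the bid-independent scores $\chi_iq_{i,t}$. Some bid is modified with probability at most $n/T$, which adds at most $n$ to the regret. ∎

## 4 Lower Bounds

All instances in this section have CTRs in $[1/4,3/4]$. We use the standard relative entropy bound in the following form.

**Lemma 7.** *Suppose that two such instances differ only in the CTRs of agent $i$, by at most $\Delta$. Consider a randomized procedure that adaptively reads entries of $\rho$ and decides an event $G$. If it reads at most $N$ entries of row $i$ in expectation under the first instance, then*
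$$|\mathbb P(G)-\mathbb P'(G)|^2\le3\Delta^2N.$$

*Proof.* Each entry of row $i$ has relative entropy at most $16\Delta^2/3$, and all other entries have relative entropy zero. Apply the chain rule and Pinsker's inequality. ∎

### 4.1 Blocking Instances

We arrange that, in every round, some rival bids leave agent 1 competitive while making it costly to have shown agent 1 in any different earlier context. An unfavorable order of contexts also drives a $T^{2/3}$ bound of Han, Zhou and Weissman [9], in a different feedback model.

Fix a rival-monotone rule whose regret is at most $R$ on the instances below, where $1\le R=o(T)$. Put $\epsilon=100R/T$. Choose a sign $\sigma$, a set $B$ of *blockers* with $1\notin B$, and slopes $\lambda_j\in(0,1/4]$ for $j\in B$. Define
$$K_j=\Big\lfloor\sqrt{\lambda_jT/(1200R)}\Big\rfloor,\qquad \xi_j=\lambda_j/K_j\ \ge\ 12\epsilon K_j.\tag{4}$$
In our applications $K_j\to\infty$.

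Each round has a *label* $z=(z_j)_{j\in B}$, with $z_j\in\{0,\dots,K_j-1\}$. Agent 1 has CTR $\frac12+\sigma\epsilon$, blocker $j$ has CTR $\frac12+\xi_jz_j$, and every other agent has CTR $\frac12$. The labels come from a set $Z$ in one of two ways.

- **Ordered arrivals.** Here $|B|=m\le2$, and $Z$ contains all labels. They arrive in consecutive blocks whose sizes differ by at most one, in non-increasing order of $\sum_jz_j$. The context is $(1,(z_j/K_j)_{j\in B})$.
- **Random arrivals.** Here $|B|=m+1\in\{2,3\}$, all $K_j$ equal $K$, and $Z$ contains the labels with $\sum_jz_j=K-1$. The labels are i.i.d. and uniform on $Z$. The context is $z/(K-1)$.

In both cases the CTRs are linear in a context of dimension $m+1$, which we pad with zeros if necessary. Each label has expected frequency at most $2/|Z|$.

For a label $z$, define a bid profile $b^z$. Blocker $j$ bids
$$\beta_j(z_j),\qquad\text{where }\ \beta_j(a)=\frac1{1+\xi_j(2a+1)}\in[2/3,1].$$
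Agent 1 bids $1$, and so does agent 2 if it is not a blocker. All remaining agents bid $1/4$.

Draw a round $\tau$ uniformly and independently, and let $b^*$ be the profile associated with its label. Let $Y$ be the number of rounds before $\tau$ that agent 1 wins when the rule is run with bids $b^*$.

**Lemma 8.** *For either sign, $\mathbb P[I_\tau(b^*)\in B]\le0.01$ and $\mathbb EY\le3T/|Z|$.*

*Proof.* Let $N_i(b,z')$ be the expected number of rounds with label $z'$ that $i$ wins under bids $b$. Let $b^{j,a}$ be the profile in which blocker $j$ bids $\beta_j(a)$, the other blockers bid $1/4$, and the non-blockers bid as above. Rival-monotonicity gives
$$N_i(b^z,z')\le N_i(b^{j,z_j},z')\qquad\text{for }i\in\{1,j\}.\tag{5}$$

Under $b^{j,a}$, in a round with $z'_j=a+h$, the bid times the CTR of blocker $j$ equals
$$\frac12+\frac{\xi_j(2h-1)}{2(1+\xi_j(2a+1))}.$$
The denominator is at most $3$, and $\epsilon\le\xi_j/12$. So selecting agent 1 costs at least $\xi_jh/4$ when $h\ge1$, and selecting $j$ costs at least $\xi_j/4$ when $h=0$.

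The regret under each profile is at most $R$, and $4R/\xi_j\le T/(300K_j)$ by (4). Summing over $a$ and over the at most three blockers gives
$$\sum_{j\in B}\sum_{a=0}^{K_j-1}\Big[\sum_{z':\,z'_j=a}N_j(b^{j,a},z')+\sum_{z':\,z'_j>a}(z'_j-a)\,N_1(b^{j,a},z')\Big]\le\frac T{100}.\tag{6}$$
Since $\mathbb P[I_\tau(b^*)\in B]=\frac1T\sum_{j\in B}\sum_zN_j(b^z,z)$, the first claim follows from (5) and (6).

For the second claim, write $z'\prec z$ if $z'\ne z$ and $z'$ can arrive before $z$. The coordinates of $z'-z$ then have a non-negative sum, so their maximum $h$ is at least $1$. Charge the pair $(z',z)$ to a blocker $j$ attaining this maximum.

For fixed $z'$, $j$ and $h$, at most $4h$ labels $z$ are charged. If $m=1$, there is at most one. If $m=2$, the vector $z'-z$ is determined by one further coordinate. That coordinate lies in $[-h,h]$ for ordered arrivals, and in $[-2h,h]$ for random arrivals. Therefore (5) and (6) give
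$$\sum_z\sum_{z'\prec z}N_1(b^z,z')\le\frac{4T}{100}.$$
With random arrivals, the run before $\tau$ at a fixed profile is independent of the label of round $\tau$. Hence, in both cases,
$$\mathbb EY\le\frac2{|Z|}\sum_z\Big[N_1(b^z,z)+\sum_{z'\prec z}N_1(b^z,z')\Big]\le\frac2{|Z|}\Big(T+\frac{4T}{100}\Big)\le\frac{3T}{|Z|}.\qquad∎$$

### 4.2 Regret of Rival-Monotone Rules

**Theorem 5.** *Let $m\in\{0,1,2\}$, $n\ge m+2$ and $d\ge m+1$. Every rival-monotone rule has worst-case regret $\Omega(T^{(m+2)/(m+4)})$. If $m\ge1$ and $n\ge m+3$, this holds even with i.i.d. contexts.*

*Proof.* Suppose that the regret is at most $R=cT^{(m+2)/(m+4)}$, for a small constant $c>0$. Use ordered arrivals for the first statement and random arrivals for the second. Choose the blockers among agents $3,\dots,n$, with all slopes equal to $1/4$. Then $|Z|=\Omega((T/R)^{m/2})$.

Let $i_+=1$ and $i_-=2$. Under $\bar b=(1,1,\frac14,\dots,\frac14)$, agent $i_\sigma$ is optimal in every round by a margin of at least $\epsilon$. Hence
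$$\mathbb P[I_\tau(\bar b)\ne i_\sigma]\le R/(\epsilon T)=0.01.$$

Each $b^z$ is obtained from $\bar b$ by raising the bids of the blockers. By rival-monotonicity, a non-blocker other than $i_\sigma$ wins round $\tau$ under $b^*$ with probability at most $0.01$. With Lemma 8, this gives $\mathbb P[I_\tau(b^*)=i_\sigma]\ge0.98$ for both signs.

The event $\{I_\tau(b^*)=1\}$ is decided by reading $Y$ clicks of agent 1. Lemmas 7 and 8 now give
$$0.96^2\le12\epsilon^2\cdot\frac{3T}{|Z|}=O\big(T(R/T)^{2+m/2}\big)=O(c^{2+m/2}).$$
This is false for small $c$. ∎

### 4.3 Regret of Score Rules with Three Agents

With three agents, the preceding proof has room for only one blocker. We now let agent 2 act as both the competitor and a second blocker. Its slope is too small to be detected when it bids low, so it can barely affect the comparison between agents 1 and 3.

**Theorem 6.** *For $n=3$ and $d\ge3$, every score rule has worst-case regret $\Omega(T^{8/13})$.*

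*Proof.* Suppose that the regret is at most $R=cT^{8/13}$. Use ordered arrivals with
$$B=\{2,3\},\qquad\lambda_2=\frac1{40\sqrt R},\qquad\lambda_3=\frac14.$$
Then $K_2,K_3\to\infty$ and $T/|Z|=O(R^{5/4})$. Write $\mathbb P_\sigma$ for this instance. Write $\mathbb Q_\sigma$ for the same instance with agent 2's CTR replaced by the constant $1/2$.

Let $b^0=(\frac14,\frac14,1)$. Under these bids, in all four instances, selecting agent 1 or 2 costs at least $1/4$. These two agents therefore win at most $4R$ rounds in expectation. In particular, the event $E=\{I_\tau(b^0)=3\}$ has probability at least $0.99$.

Let $H$ consist of the seed, the round $\tau$, the row $\rho_3$, and the whole history of the run with bids $b^0$. Let $(q_1,q_2,q_3)$ be the scores of round $\tau$ given by Lemma 1. On $E$ we have $q_3>0$, and we put $X_1=q_1/q_3$ and $X_2=q_2/q_3$. Off $E$, we put $X_1=X_2=0$.

**Claim 3.** *$X_1$ is a function of $(H,\rho_1)$, and $X_2$ is a function of $(H,\rho_2)$.*

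Indeed, $H$ determines $E$, and on $E$,
$$1/X_1=\inf\{a\ge\tfrac14:\ I_\tau(a,\tfrac14,1)=1\},$$
with $\inf\emptyset=\infty$. By (1), in each of these runs agent 2 wins only rounds that it wins under $b^0$. So all of them can be replayed from $H$ and $\rho_1$. The argument for $X_2$ is symmetric, which proves the claim.

Form a row $\tilde\rho_2$ by keeping the entries of $\rho_2$ revealed in $H$ and replacing the others by fresh fair coins. This replacement leaves $H$ unchanged. Define
$$\tilde X_2=X_2(H,\tilde\rho_2),\qquad G=\{X_1>\tilde X_2\}.$$

*Step 1: $G$ reveals the sign under $\mathbb Q$.* Given $H$, the unrevealed entries are independent and have their original distributions. So under $\mathbb Q_\sigma$, the pairs $(X_1,\tilde X_2)$ and $(X_1,X_2)$ have the same law.

Under $\mathbb Q_-$ with bids $(1,1,\frac14)$, agent 2 is optimal by a margin of $\epsilon$. It wins round $\tau$ with probability at least $0.99$, and then $q_2\ge q_1$.

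Under $\mathbb Q_+$ with bids $(1-\epsilon,1,\frac14)$, agent 1 is optimal by a margin of at least $\epsilon/4$. It wins round $\tau$ with probability at least $0.96$, and then $q_1>q_2$. Taking $E$ into account,
$$\mathbb Q_+(G)\ge0.95,\qquad\mathbb Q_-(G)\le0.01.$$

*Step 2: $G$ reveals the sign under $\mathbb P$.* By Claim 3, deciding $G$ requires only those clicks of agent 2 that are revealed under $b^0$. Lemma 7 gives
$$|\mathbb P_\sigma(G)-\mathbb Q_\sigma(G)|^2\le3\lambda_2^2\cdot4R<0.01.$$
Hence $\mathbb P_+(G)\ge0.85$ and $\mathbb P_-(G)\le0.11$.

*Step 3: few clicks of agent 1 suffice.* Let $G'=G\cap\{I_\tau(b^*)=1\}$. Both rivals of agent 1 are blockers, so Lemma 8 gives
$$\mathbb P_+(G')-\mathbb P_-(G')\ge0.73.$$
On $E\cap\{I_\tau(b^*)=1\}$, there is a second way to compute $X_1$:
$$X_1=\inf\{a\ge b_3^*:\ I_\tau(1,b_2^*,a)=3\}.$$
By (1), in each of these runs agent 1 wins only rounds that it wins under $b^*$. Moreover, $\tilde X_2$ depends only on $H$ and the fresh coins.

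So we can decide $G'$ by reading rows 2 and 3, the clicks of agent 1 revealed under $b^0$, and its $Y$ clicks revealed under $b^*$ before round $\tau$. By Lemmas 7 and 8,
$$0.73^2\le12\epsilon^2\Big(4R+\frac{3T}{|Z|}\Big)=O\big(R^{13/4}/T^2\big)=O(c^{13/4}).$$
This is false for small $c$. ∎

We can now collect the results.

**Theorem 7.** *Fix $n\ge2$, $d\ge1$ and $\mu_0\in(0,1/4]$. The minimax regret of randomized score rules is given by the table in Section 1. The same table holds for deterministic score rules, and for EPIC and EPIR mechanisms whose allocation rule is a score rule.*

*Proof.* The upper bounds are Theorems 2–4. Score rules are rival-monotone, so Theorem 5 with $m=0,1,2$ gives the lower bounds in the first, second and fourth rows. Theorem 6 gives the third. ∎

## 5 Conclusion

We determined the cost of ranking ads by bid-independent quality scores when CTRs are linear in the context. It is at most logarithmic with two agents or one feature, and polynomial in $T$ in every other case. From four agents and three features on, separated exploration has the optimal exponent, with or without a floor on the CTRs. For $n\ge3$ and $d\ge2$, every rule with $\tilde O(\sqrt T)$ regret must sometimes make an agent more likely to win a round because a rival bids more.

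Some questions remain. Our upper bounds below $T^{2/3}$ use the floor $\mu_0$, and we have not optimized the dependence on $n$ and $d$. For the larger class of rival-monotone rules, our bounds match except when $n=3$ and $d\ge3$, where the exponent lies between $3/5$ and $8/13$.
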